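# On entropy conditions and optimal exponents for importance sampling of large deviations probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadowsky (1996) showed that an asymptotically efficient sampling distribution must be close in relative entropy to the twisted laws near the most likely points of the event. That condition is not sufficient. We give a stronger entropy condition that is necessary and sufficient for a log-convex family of samplers to contain an efficient member, provided each sampler has a finite moment beyond the one under study. The condition also gives the best exponent in the family.

For random walks with bounded steps, we then evaluate the best exponent for sample path events over feedback schemes that see only part of the past. The feedback may be any measurable function of time and position if the steps are lattice or have an absolutely continuous component. It may also depend equicontinuously on other continuous statistics. The answer is a pair of variational bounds, over the closure and the interior of the event, which agree for all but countably many superlevel sets of a continuous functional. In one example, position feedback gains almost nothing over crude Monte Carlo. In another, efficient position feedback exists but cannot consist of exponential twists.

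*Key words and phrases.* Large deviations, importance sampling, relative entropy, minimax theorem, feedback.

## 1. Introduction and summary

Suppose that the laws $\mathbf P=\{P_\varepsilon\}$ obey a large deviations principle with rate function $I$, and that we must estimate $P_\varepsilon(E)\approx e^{-I(E)/\varepsilon}$. Importance sampling draws independently from another law $Q_\varepsilon$ and averages the weight $1_E\,dP_\varepsilon/dQ_\varepsilon$. We call $Q_\varepsilon$ a *candidate* if $1_EP_\varepsilon\ll Q_\varepsilon$. For a candidate sequence $\mathbf Q$ and a real $\nu>1$, put

$$
I_\nu(E,\mathbf Q)=-\limsup_{\varepsilon\to0}\varepsilon\log \mathrm E_{Q_\varepsilon}\Big[\Big(1_E\frac{dP_\varepsilon}{dQ_\varepsilon}\Big)^{\nu}\Big],
\qquad
a_\nu(E,\mathbf Q)=\frac{\nu I(E)-I_\nu(E,\mathbf Q)}{\nu-1}. \tag{1}
$$

For integer $\nu$, the number $a_\nu\ge0$ is the exponential growth rate of the sample size needed to control the $\nu$th relative moment of the estimator [Sadowsky (1996), Lemma 1]. The sequence is *$\nu$-efficient* if $a_\nu=0$. Crude Monte Carlo has $a_\nu=I(E)$.

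In practice $\mathbf Q$ must come from a family that can be implemented. Theorem 2 of Sadowsky (1996) screens such families when $I$ is convex. It says that $\nu$-efficiency forces

$$
\liminf_{\varepsilon\to0}\varepsilon D(1_EP^{\lambda_x}_\varepsilon\|Q_\varepsilon)\longrightarrow0 \tag{2}
$$

as an exposed point $x\in E^\circ$ approaches a minimizer of $I$ (see Remark 1 for the mode of approach). Here $P_\varepsilon^{\lambda_x}$ is the twisted law concentrated at $x$, and $D$ is relative entropy. The test can exclude samplers. It cannot show that a family contains an efficient one, and it does not find the best exponent when none exists.

Later work took several directions.

- Glasserman and Wang (1997) gave examples in which twisting toward the minimizer fails.
- Dieker and Mandjes (2005) obtained necessary and sufficient conditions for a single twist, using Varadhan's lemma.
- Guyader and Touchette (2020) characterized 2-efficiency of a given general $\mathbf Q$. They assume a joint large deviations principle for a finite-dimensional observable and the log likelihood ratio.
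- Dupuis and Wang (2004, 2007) showed that twisting with feedback from the current position achieves efficiency for events determined by the endpoint of a walk. They also gave sufficient conditions in terms of subsolutions of an Isaacs equation. In that theory the sampler sees the state in terms of which the event is defined.

Accuracy in probability is a different criterion, for which see Chatterjee and Diaconis (2018) and Beh, Flayac, Morio and Simatos (2026).

This paper supplies a converse to the entropy test at the level of families. Theorem 1 enlarges the set of test laws and allows each of them a tolerance proportional to its excess cost. For log-convex families satisfying a moment condition, the resulting test is exact and computes $\min a_\nu$. It needs neither convexity of $I$ nor a large deviations principle for the likelihood ratio. Theorem 2 shows that, when the log likelihood ratios have continuous limits with suitable tails, it suffices to average the local entropy rates over $E$.

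Theorem 3 is the principal result. It treats sample path events for walks with bounded steps, when the sampler observes a prescribed statistic of the past. It expresses the best exponent as a variational problem over random paths, up to the usual distinction between $E^\circ$ and $\bar E$. Under a lattice or density condition, the impossibility half covers all measurable position feedback, including nonparametric rules that vary arbitrarily with the number of steps. The likelihood ratios of such rules need not obey any large deviations principle. We know of no earlier formula of this kind.

Several ingredients are borrowed. The variational formula for one sampler is that of Donsker and Varadhan; it appears as Lemma 6 of Sadowsky (1996), and see also Anantharam (2018). Log-convex families come from the theory of information projections [Csiszár and Matúš (2003)]. Min-max formulations of sampler design occur in Glasserman, Heidelberger and Shahabuddin (1999) and in the work of Dupuis and Wang. The conditional averaging in Theorem 3 is a form of the Markovian projection of Gyöngy (1986), which Ben Hammouda, Ben Rached, Tempone and Wiechert (2024) used to construct samplers.

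Section 2 states the abstract results. Section 3 states the sample path theorem and works two examples. The theorems are proved in Section 4, and Section 5 discusses their limits.

## 2. Presentation of results

Let $\mathscr X$ be a completely regular Hausdorff space, and let $\mathbf P$ satisfy a large deviations principle on it with good rate function $I$. Write $I(B)=\inf_BI$. Throughout, $E$ is a *continuity set*, meaning a Borel set with $I(E^\circ)=I(\bar E)<\infty$. We consider only $\varepsilon$ small enough that $P_\varepsilon(E)>0$. Fix $\nu>1$ and put $\nu'=\nu/(\nu-1)$.

A *family* $\mathscr Q$ assigns to each $\varepsilon$ a nonempty set $\mathscr Q_\varepsilon$ of candidates. We write $\mathbf Q\in\mathscr Q$ if $Q_\varepsilon\in\mathscr Q_\varepsilon$ for every $\varepsilon$. The family is *log-convex* if, for $Q,Q'\in\mathscr Q_\varepsilon$ and $s\in(0,1)$, some $Q''\in\mathscr Q_\varepsilon$ satisfies

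$$
\frac{dP_\varepsilon}{dQ''}\le\Big(\frac{dP_\varepsilon}{dQ}\Big)^{s}\Big(\frac{dP_\varepsilon}{dQ'}\Big)^{1-s}\qquad P_\varepsilon\text{-a.s. on }E .
$$

Exponential families with convex parameter sets are log-convex, by Hölder's inequality. So are families closed under mixing, by the inequality of arithmetic and geometric means.

A *test sequence* $\mathbf R$ consists of probability laws with $R_\varepsilon(E)=1$ and $D(R_\varepsilon\|P_\varepsilon)<\infty$. Define

$$
\operatorname{ex}(\mathbf R,\mathscr Q)=\limsup_{\varepsilon\to0}\Big\{\inf_{Q\in\mathscr Q_\varepsilon}\varepsilon D(R_\varepsilon\|Q)-\nu'\big[\varepsilon D(R_\varepsilon\|P_\varepsilon)-I(E)\big]\Big\}.
$$

**THEOREM 1.** (i) *For any family, any $\mathbf Q\in\mathscr Q$ and any test sequence $\mathbf R$, we have $a_\nu(E,\mathbf Q)\ge\operatorname{ex}(\mathbf R,\mathscr Q)$. If $\mathscr Q$ consists of the single sequence $\mathbf Q$, equality holds for some $\mathbf R$.*

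(ii) *Let $\mathscr Q$ be log-convex. Suppose that, under each $Q\in\mathscr Q_\varepsilon$, the weight has a finite moment of some order greater than $\nu$; no uniformity in $Q$ or $\varepsilon$ is required. Then*

$$
\min_{\mathbf Q\in\mathscr Q}a_\nu(E,\mathbf Q)=\max_{\mathbf R}\operatorname{ex}(\mathbf R,\mathscr Q). \tag{3}
$$

*In particular, $\mathscr Q$ contains a $\nu$-efficient sequence if and only if every test sequence satisfies*

$$
\inf_{Q\in\mathscr Q_\varepsilon}\varepsilon D(R_\varepsilon\|Q)\le\nu'\big[\varepsilon D(R_\varepsilon\|P_\varepsilon)-I(E)\big]+o(1).
$$

Part (i) restates the classical variational formula. Part (ii) exchanges the quantifiers: if each test is passed by some sampler in the family, then one sampler passes them all.

To recover (2), say that laws $R_\varepsilon$ *localize at* $x$ if $R_\varepsilon(O)\to1$ for every open $O\ni x$ and $\limsup\varepsilon D(R_\varepsilon\|P_\varepsilon)\le I(x)<\infty$. By the *convex setting* we mean that of Sadowsky (1996). There $\mathscr X$ is locally convex, $I$ is convex, and
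$$\Lambda_\varepsilon(\lambda)=\varepsilon\log\int e^{\langle\lambda,y\rangle/\varepsilon}P_\varepsilon(dy)$$
has a finite limit $\Lambda(\lambda)$ for each $\lambda\in\mathscr X^*$, so that $I=\Lambda^*$. The twisted law $P^\lambda_\varepsilon$ has density $\exp([\langle\lambda,\cdot\rangle-\Lambda_\varepsilon(\lambda)]/\varepsilon)$ with respect to $P_\varepsilon$.

**COROLLARY 1.** *If $R_\varepsilon$ localizes at $x\in E^\circ$, then every candidate sequence satisfies*

$$
\limsup_{\varepsilon\to0}\varepsilon D(1_ER_\varepsilon\|Q_\varepsilon)\le a_\nu(E,\mathbf Q)+\nu'[I(x)-I(E)]. \tag{4}
$$

*In the convex setting, $P^{\lambda_x}_\varepsilon$ localizes at $x$ whenever $\lambda_x$ is an exposing hyperplane at $x$. Hence $\nu$-efficiency implies (2), even with an upper limit in $\varepsilon$, as $I(x)\to I(E)$.*

REMARK 1. Sadowsky's theorem is printed with an unrestricted limit $x\to\gamma$, where $\gamma$ is a minimizer. Its proof uses $I(x)\to I(\gamma)$, and this restriction is needed. Take the symmetric $\pm1$ walk and $E=\{x(1)\ge1/2\}$, for which the twist with mean $1/2$ is efficient. Let the slope of $x_j$ alternate between $1/4$ and $3/4+1/j$ on intervals of length $1/(2j)$. For $j\ge5$ these are exposed interior points, and $x_j\to\gamma$ uniformly. Yet their entropy rates against the twist have a positive limit.

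For better behaved families, averages of the local tests suffice. Say that $\mathbf Q$ has *potential* $F$ if the following hold:

- $F:\mathscr X\to\mathbf R$ is continuous;
- $Q_\varepsilon\sim P_\varepsilon$, and $\varepsilon\log(dQ_\varepsilon/dP_\varepsilon)-F\to0$ in $L^\infty(P_\varepsilon)$;
- $\limsup\varepsilon\log\int e^{c|F|/\varepsilon}dP_\varepsilon<\infty$ for every $c>0$.

In the convex setting, $I(x)-F(x)$ is then the entropy rate in (2). Call $E$ *$I$-regular* if each $x\in\bar E$ with $I(x)<\infty$ is the limit of a net in $E^\circ$ along which $I$ tends to $I(x)$.

**THEOREM 2.** (i) *If $\mathbf Q$ has potential $F$, then $a_\nu(E,\mathbf Q)$ lies between the suprema of*
$$I(x)-F(x)-\nu'[I(x)-I(E)]$$
*over the points of finite rate in $E^\circ$ and in $\bar E$.*

(ii) *Consider a nonempty collection of sequences whose potentials form a set $\Phi$. Assume that each convex combination of two members of $\Phi$ is bounded above by a member. Put*

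$$
\Xi(B)=\sup_m\Big\{\inf_{F\in\Phi}\int(I-F)\,dm-\nu'\Big[\int I\,dm-I(E)\Big]\Big\},
$$

*where $m$ ranges over Radon probabilities with $m(B)=1$ and $\int I\,dm<\infty$. Then, with the infimum taken over the collection,*
$$\Xi(E^\circ)\le\inf_{\mathbf Q}a_\nu(E,\mathbf Q)\le\Xi(\bar E).$$
*The right inequality is an equality if $E$ is $I$-regular.*

REMARK 2. Part (i) is the Varadhan argument used by Dieker and Mandjes (2005). For simple twisting in the convex setting, $\Phi=\{\langle\lambda,\cdot\rangle-\Lambda(\lambda)\}$. If $m$ has barycenter $\bar x$, the inner infimum in (ii) is then the Jensen gap $\int I\,dm-I(\bar x)$.

## 3. Sample path probabilities with restricted feedback

Let $Z_1,Z_2,\dots$ be i.i.d. with law $p$ and compact support $\mathscr Z\subset\mathbf R^d$, and let $S_k=Z_1+\dots+Z_k$. Put
$$\Lambda_Z(\alpha)=\log\int e^{\langle\alpha,z\rangle}p(dz),\qquad p^\alpha(dz)=e^{\langle\alpha,z\rangle-\Lambda_Z(\alpha)}p(dz).$$
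Let $X_n$ be the polygonal path with $X_n(k/n)=S_k/n$. It lies in the space $\mathscr X$ of continuous paths on $[0,1]$ starting at 0, with the sup norm. With $\varepsilon=1/n$, Mogulskii's theorem gives $I(x)=\int_0^1\Lambda_Z^*(\dot x)\,dt$ on absolutely continuous paths, and $I=\infty$ elsewhere.

At time $t$ the sampler observes

$$
y_t(x)=\big(Ax(t),\varphi(t,x)\big).
$$

Here $\varphi$ is a continuous map from $[0,1]\times\mathscr X$ to a metric space, and $\varphi(t,x)$ depends only on the path up to time $t$. The linear map $A:\mathbf R^d\to\mathbf R^r$ satisfies the following condition.

**(S)** One of three cases holds: $r=0$; or the law of $AZ_1$ has a nonzero absolutely continuous component; or $AZ_1$ lies in a coset of $\mathbf Z^r$ and the differences of its atoms generate $\mathbf Z^r$.

Let $\mathscr C$ be either the class of all laws on $\mathscr Z$ or the class $\{p^\alpha:\alpha\in\mathbf R^d\}$ of twists. A *scheme* is a candidate sequence under which, given the past, $Z_k$ has law

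$$
q_{n,k}\big(AS_{k-1},\varphi(\tfrac{k-1}n,X_n)\big)\in\mathscr C .
$$

The $q_{n,k}$ are Borel kernels. We require only that, in total variation,

$$
\sup_{n,k,s}\|q_{n,k}(s,y)-q_{n,k}(s,y')\|\le\omega(\operatorname{dist}(y,y')) \tag{5}
$$

for some $\omega$ with $\omega(0+)=0$, which may depend on the scheme. Dependence on $n$, $k$ and the unscaled position $s$ is unrestricted. When $\varphi$ is constant, $r=0$ gives samplers with independent steps. An invertible $A$ with constant $\varphi$ gives position feedback, and we call these *Markov schemes*.

A *profile* is a probability $\mu(dt,dz)=dt\,\mu_t(dz)$ on $[0,1]\times\mathscr Z$. The profiles form a compact metrizable space $\mathscr M$ under weak convergence. Put

$$
x^\mu(t)=\int_0^t\!\!\int z\,\mu_s(dz)\,ds,\qquad H(\mu)=\int_0^1D(\mu_t\|p)\,dt .
$$

Let $m$ be a law on $\mathscr M$ with $\mathrm E_mH<\infty$. We say that $m$ is *carried by* $B\subset\mathscr X$ if $x^\mu\in B$ almost surely. Taking jointly measurable versions, define

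$$
\bar\mu_t=\mathrm E_m[\mu_t\mid y_t(x^\mu)],\qquad \Gamma(m)=\mathrm E_m\int_0^1G(\bar\mu_t)\,dt,
$$

where

$$
G(\rho)=\begin{cases}D(\rho\|p),&\text{if $\mathscr C$ is the class of all laws},\\ \Lambda_Z^*\big(\int z\,\rho(dz)\big),&\text{if $\mathscr C$ is the class of twists}.\end{cases}
$$

Finally, set

$$
J_\nu(B)=\inf\big\{\mathrm E_mH+(\nu-1)\Gamma(m):\ m\text{ carried by }B\big\}. \tag{6}
$$

**THEOREM 3.** *Under the assumptions of this section, for either class $\mathscr C$ and every $\nu>1$,*

$$
J_\nu(\bar E)\le\sup_{\text{schemes}}I_\nu(E,\mathbf Q)\le J_\nu(E^\circ). \tag{7}
$$

*The left inequality holds already for the supremum over feedback rules with bounded Lipschitz log densities. If $E=\{g\ge c\}$ with $g:\mathscr X\to\mathbf R$ continuous, the two bounds agree for all but countably many $c$.*

When the bounds agree and all laws are allowed, the identity $\mathrm E_mH-\Gamma(m)=\mathrm E_m\int D(\mu_t\|\bar\mu_t)\,dt$ turns (7) into

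$$
\inf_{\text{schemes}}a_\nu(E,\mathbf Q)=\sup_{m\text{ carried by }\bar E}\Big\{\mathrm E_m\int_0^1D(\mu_t\|\bar\mu_t)\,dt-\nu'\big[\mathrm E_mH-I(E)\big]\Big\}.
$$

This is an explicit counterpart of (3). The first term is the conditional mutual information between the profile and the next step, given what the sampler sees.

**COROLLARY 2.** *Let $\varphi$ be constant. Then the supremum in (7) is attained, and the following hold.*

(i) *If $J_\nu(E^\circ)=J_\nu(\bar E)$, a $\nu$-efficient scheme exists if and only if $J_\nu(\bar E)=\nu I(E)$.*

(ii) *For one scheme to be $\nu$-efficient for every $\nu$, it is sufficient that $\Gamma(m)\ge I(E)$ for all $m$ carried by $\bar E$. It is necessary that this hold for all $m$ carried by $E^\circ$.*

REMARK 3. Suppose that $\varphi(t,x)$ is the whole past $x(\cdot\wedge t)$. The observation then determines $\dot x(t)$ for almost every $t$, as a left derivative. Thus $\Gamma(m)\ge\mathrm E_mI(x^\mu)$, and (7) gives $\inf a_\nu=0$. The losses found below are therefore caused by restricting the observation.

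Our first example is a scan statistic for the symmetric $\pm1$ walk, where (S) holds with $A=1/2$. Let $v:[0,1]\to(0,1)$ be continuous, with a unique minimum at $1/2$. For a window length $\ell<1/4$, let

$$
E_\ell=\{x:\ x(s+\ell)-x(s)\ge\ell v(s)\text{ for some }s\in[0,1-\ell]\}.
$$

This is a continuity set with $I(E_\ell)=\ell\Lambda_Z^*(v(1/2))$ and a unique minimizer $\gamma$. The simple twist at $\gamma$ is a Markov scheme. It passes test (2), because its potential is continuous and equals $I$ at $\gamma$. Nevertheless, for short windows no Markov scheme improves appreciably on the exponent of crude Monte Carlo.

**PROPOSITION 1.** *For each $\nu>1$, the minimum of $a_\nu(E_\ell,\mathbf Q)/I(E_\ell)$ over Markov schemes tends to 1 as $\ell\to0$.*

PROOF. With two possible steps, a profile is determined by its path and $G(\rho)=\Lambda_Z^*(\int z\,d\rho)$. Also $\Lambda_Z^*(u)\le u^2$ on $[-1,1]$.

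Take $\ell$ small. Let $\sigma$ be uniform on $[1/2,1/2+\ell^{1/3}]$, and let $v'$ be $\ell$ plus the maximum of $v$ on that interval. Let $\Theta$ be independent of $\sigma$ and uniform on $[0,\ell^{2/3}]$. Give the path slope $2\Theta$ on $[0,1/2]$, slope $v'$ on $[\sigma,\sigma+\ell]$, and slope zero elsewhere. The resulting $m$ is carried by $E_\ell^\circ$, and
$$\mathrm E_mH\le\ell\Lambda_Z^*(v')+2\ell^{4/3}.$$

By Jensen's inequality, the times $t\le1/2$ contribute at most $2\ell^{4/3}$ to $\Gamma(m)$. For $t>1/2$, the position is $\Theta$ plus a function of $\sigma$ with values in $[0,\ell]$. There are two cases.

- If the observed position lies in $[\ell,\ell^{2/3}]$, the conditional law of $\sigma$ is still uniform. The conditional mean slope is then at most $\ell^{2/3}$, so this case contributes at most $\ell^{4/3}$.
- The complementary event has probability $\ell^{1/3}$ given $\sigma$. By Jensen's inequality it contributes at most $\ell^{1/3}\ell\Lambda_Z^*(v')\le\ell^{4/3}$.

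Hence $\Gamma(m)\le4\ell^{4/3}$ and $J_\nu(E_\ell^\circ)\le(1+o(1))I(E_\ell)$. Theorem 3 gives $a_\nu\ge(1-o(1))I(E_\ell)$ for every Markov scheme. The scheme $\mathbf Q=\mathbf P$ attains $I(E_\ell)$. □

The second example shows that the two choices of $\mathscr C$ can give different answers. For endpoint events twists suffice, by the results of Dupuis and Wang. For sample path events they need not.

**PROPOSITION 2.** *There are a law on $\{-1,0,1\}$ and a closed continuity set $E$ such that one Markov scheme is $\nu$-efficient for every $\nu$, while no Markov scheme made of twists is 2-efficient.*

PROOF. Let $p(\pm1)=\kappa/2$ and $p(0)=1-\kappa$, with $\kappa$ small, and write $L=\log(1/\kappa)$. Terms $O(1)$ are bounded uniformly in $\kappa$. For $|u|\le1$, the law $\rho_u=(1-|u|)\delta_0+|u|\delta_{\operatorname{sgn}u}$ has $D(\rho_u\|p)=|u|L+O(1)$. Every law with mean $u$ has relative entropy at least $|u|L-\log3$. Thus $\Lambda_Z^*(u)=|u|L+O(1)$.

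Let $\tau$ be the triangular wave that oscillates between 0 and $1/100$ with slopes $\pm1/2$. Put $E=E_1\cup E_2$, where

$$
\begin{aligned}
E_1&=\{x:\ x(1/2)\ge1/5,\ \text{and }x\ge1/10\text{ on }[1/2,1]\},\\
E_2&=\{x:\ \text{for some }\theta,\ |x(t)-\tau(t+\theta)|\le1/2000\text{ on }[1/2,1]\}.
\end{aligned}
$$

We have $I(E_1)=I(E_1^\circ)=\frac12\Lambda_Z^*(2/5)=0.2L+O(1)$. The interval $[1/2,1]$ contains at least 24 complete monotone legs of the wave. So every path in $E_2$ has variation at least $24\times0.009=0.216$ there, and $I(E_2)\ge0.216L-O(1)$. For small $\kappa$, therefore, $E$ is a continuity set with $I(E)=I(E_1)$.

To construct the efficient scheme, choose $\alpha$ with $\Lambda_Z'(\alpha)=2/5$, and put $u_k(s)=\frac12(1+e^{\alpha s-k\Lambda_Z(\alpha)})$. For $k\le\lceil n/2\rceil$ use the kernel $p(dz)\,u_k(s+z)/u_{k-1}(s)$. Afterward use $p$ if $S_{k-1}\ge n/10$, and the uniform law otherwise.

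On $E_1$, the density $dQ_n/dP_n$ is at least a constant times $e^{nI(E)}$. On $E_2$ it is at least $\frac12\,3^{-n}\kappa^{1-0.216n}$, which gives the same bound for small $\kappa$. The weight is thus at most a constant times $e^{-nI(E)}$, and the scheme is efficient for every $\nu$.

Now restrict to twists. Take $\theta$ uniform over a period. Let $x(t)=\tau(t+\theta)$ on $[1/2,1]$, let $x$ be linear on $[0,1/2]$, and put $\mu_t=\rho_{\dot x(t)}$. This $m$ is carried by $E^\circ$, and $\mathrm E_mH\le0.26L+O(1)$. For $t>1/2$ we have $\mathrm E_m[\dot x(t)\mid x(t)]=0$, so $\Gamma(m)\le0.01L+O(1)$. Consequently
$$J_2(E^\circ)\le0.27L+O(1),\qquad 2I(E)=0.4L+O(1).$$
For small $\kappa$, Theorem 3 excludes 2-efficiency. □

## 4. Proofs

We use two standard inequalities, valid for probabilities with $D(R\|P)<\infty$:

$$
\int g\,dR\le D(R\|P)+\log\int e^g\,dP, \tag{8}
$$

$$
R(B)\,D\big(R(\cdot|B)\,\|\,P\big)\le D(R\|P)+\log2. \tag{9}
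$$

To obtain (9), split the entropy over $B$ and $B^c$ and bound the binary entropy by $\log 2$.

For fixed $\varepsilon$ write $\pi=P_\varepsilon(\cdot|E)$. For a candidate $Q$, put
$$g_Q=\log\frac{d\pi}{dQ},\qquad D_\nu(\pi\|Q)=\frac1{\nu-1}\log\int e^{(\nu-1)g_Q}d\pi .$$
This Rényi divergence is nondecreasing in $\nu$. By (1), $a_\nu(E,\mathbf Q)=\limsup\varepsilon D_\nu(\pi\|Q_\varepsilon)$.

**LEMMA 1.** *With the supremum taken over probabilities $R$ such that $D(R\|\pi)<\infty$,*
$$D_\nu(\pi\|Q)=\sup_R\{D(R\|Q)-\nu'D(R\|\pi)\}.$$

PROOF. Since $\int e^{-g_Q}d\pi\le1$, the negative part of $g_Q$ is $R$-integrable by (8). Multiplied by $\nu-1$, the expression in braces equals $(\nu-1)\int g_Q\,dR-D(R\|\pi)$. So (8) gives one inequality. For the other, take $R$ proportional to $1_{\{|g_Q|\le j\}}e^{(\nu-1)g_Q}\pi$ and let $j\to\infty$. □

The next lemma is a version of the minimax theorem of Fan (1953).

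**LEMMA 2.** *Let $K$ be a convex set with a Hausdorff topology. Let $\Psi$ be a nonempty set of real convex functions on $K$ with compact sublevel sets. If each convex combination of two members is bounded above by a member, then $\inf_K\sup_\Psi\psi=\sup_\Psi\inf_K\psi$.*

PROOF. Let $c<\inf_K\sup_\Psi\psi$. The compact sets $\{\psi\le c\}$ have empty intersection. Hence $\max_{i\le j}\psi_i>c$ on $K$ for some $\psi_1,\dots,\psi_j$. The convex set
$$\{u\in\mathbf R^j:\ \text{for some }x\in K,\ u_i\ge\psi_i(x)\text{ for all }i\}$$
is then disjoint from $(-\infty,c)^j$. Separating the two sets gives a probability vector $(s_i)$ with $\sum s_i\psi_i\ge c$ on $K$. Some member of $\Psi$ dominates this sum, so $\sup_\Psi\inf_K\psi\ge c$. The reverse inequality always holds. □

PROOF OF THEOREM 1. For a test sequence,
$$\varepsilon D(R_\varepsilon\|\pi)=\varepsilon D(R_\varepsilon\|P_\varepsilon)-I(E)+o(1).$$
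Lemma 1 therefore gives the inequality in (i). For equality, choose $R_\varepsilon$ within 1 of the supremum in the lemma, or with value above $\varepsilon^{-2}$ if that supremum is infinite.

For (ii), fix $\varepsilon$. Give $K=\{R:D(R\|\pi)<\infty\}$ the weak topology of $L^1(\pi)$, and put
$$\psi_Q(R)=D(R\|\pi)-(\nu-1)\int g_Q\,dR .$$
By assumption $\int e^{\beta g_Q}d\pi<\infty$ for some $\beta>\nu-1$. By (8), the convex function $\psi_Q$ is real valued, and for some constant $C$,
$$\psi_Q(R)\ge\Big(1-\frac{\nu-1}{\beta}\Big)D(R\|\pi)-C.$$
Each sublevel set of $\psi_Q$ thus lies in a sublevel set of $D(\cdot\|\pi)$, which is weakly compact. Moreover, $\psi_Q$ differs by a constant from $D(\cdot\|R_Q)$, where $R_Q$ is the probability proportional to $e^{(\nu-1)g_Q}\pi$. It is therefore weakly lower semicontinuous, and its sublevel sets are compact.

Log-convexity supplies the remaining hypothesis of Lemma 2. Together with Lemma 1, that lemma gives

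$$
\inf_{Q\in\mathscr Q_\varepsilon}D_\nu(\pi\|Q)=\sup_{R\in K}\Big\{\inf_{Q\in\mathscr Q_\varepsilon}D(R\|Q)-\nu'D(R\|\pi)\Big\}.
$$

Choose $Q_\varepsilon$ and $R_\varepsilon$ within 1 of this finite value. Then $a_\nu(E,\mathbf Q)=\operatorname{ex}(\mathbf R,\mathscr Q)$, and (3) follows from (i). □

PROOF OF COROLLARY 1. Let $c_\varepsilon=R_\varepsilon(E)$, which tends to 1, and let $\tilde R_\varepsilon=R_\varepsilon(\cdot|E)$. By (9), $\limsup\varepsilon D(\tilde R_\varepsilon\|P_\varepsilon)\le I(x)$. Also
$$D(1_ER_\varepsilon\|Q_\varepsilon)=c_\varepsilon D(\tilde R_\varepsilon\|Q_\varepsilon)+c_\varepsilon\log c_\varepsilon .$$
Theorem 1(i) now gives (4). The same identity shows that the left side of (2) is nonnegative.

For $\lambda=\lambda_x$, the laws $P_\varepsilon^\lambda$ concentrate at $x$ [Sadowsky (1996), Lemma 3(i)]. For $\varepsilon\le1$, Jensen's inequality gives
$$\int e^{\pm\langle\lambda,y\rangle}P^\lambda_\varepsilon(dy)\le\exp\big(\Lambda_\varepsilon(\lambda\pm\lambda)-\Lambda_\varepsilon(\lambda)\big),$$
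and the right side stays bounded. By uniform integrability, $\varepsilon D(P^\lambda_\varepsilon\|P_\varepsilon)\to\langle\lambda,x\rangle-\Lambda(\lambda)\le I(x)$. □

PROOF OF THEOREM 2. Put $u_F=I+(\nu-1)F$. Up to a factor $e^{o(1/\varepsilon)}$, the moment in (1) equals $\int_Ee^{-(\nu-1)F/\varepsilon}dP_\varepsilon$. Varadhan's lemma for open and closed sets [Dembo and Zeitouni (1998), Section 4.3] gives

$$
\inf_{\bar E}u_F\le I_\nu(E,\mathbf Q)\le\inf_{E^\circ}u_F. \tag{10}
$$

This is (i). Integrating the lower bound on $a_\nu$ against $m$ gives $\Xi(E^\circ)\le\inf a_\nu$.

Varadhan's lower bound, applied to $c|F|$, shows that $c|F|-I$ is bounded above for each $c>0$. Hence $u_F$ is lower semicontinuous and satisfies $I/2-C\le u_F\le3I/2+C$ for some $C$. Let $K$ be the set of Radon probabilities on $\bar E$ with $\int I\,dm<\infty$, under weak convergence. The affine function $m\mapsto\int u_F\,dm$ is real on $K$. Its sublevel sets are closed in the space of Radon probabilities and uniformly tight, so they are compact. Lemma 2 yields

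$$
\sup_{F\in\Phi}\inf_{\bar E}u_F=\inf_{m\in K}\sup_{F\in\Phi}\int u_F\,dm=\nu I(E)-(\nu-1)\,\Xi(\bar E).
$$

With (10), this proves $\inf a_\nu\le\Xi(\bar E)$. If $E$ is $I$-regular, the two infima in (10) coincide, and equality follows. □

We turn to Theorem 3. For its upper bound we must show that a rule gains nothing from the fine structure of $AS_k$, and we must control rules whose densities come close to zero. The next two lemmas deal with these points, starting with the second.

For $q\in\mathscr C$, let $h_q$ be the density of the part of $q$ that is absolutely continuous with respect to $p$. For $\eta\in(0,1)$ define

$$
G_\eta(\rho)=\begin{cases}D(\rho\|p)+\log(1+\eta),&\text{for the class of all laws},\\ \sup_\alpha\int\log(h_{p^\alpha}+\eta)\,d\rho,&\text{for the class of twists}.\end{cases}
$$

These functions are nonnegative and lower semicontinuous. By (8),

$$
\int\log(h_q+\eta)\,d\rho\le G_\eta(\rho)\le D(\rho\|p)+\log2\qquad(q\in\mathscr C). \tag{11}
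$$

**LEMMA 3.** *If $D(\rho\|p)<\infty$, then $G_\eta(\rho)\downarrow G(\rho)$ as $\eta\downarrow0$.*

PROOF. Only the class of twists needs an argument, and clearly $G_\eta\ge G$. Take $\eta_j\downarrow0$, and twisted densities $h_j$ that come within $1/j$ of $G_{\eta_j}(\rho)$. Put $B_j=\{h_j\ge\sqrt{\eta_j}\}$. Then

$$
-1\le\int\log(h_j+\eta_j)\,d\rho\le\int\log(h_j+1)\,d\rho+\rho(B_j^c)\log(2\sqrt{\eta_j}).
$$

The last integral is at most $D(\rho\|p)+\log2$, so $\rho(B_j)\to1$. Let $v$ be the mean of $\rho$, and $v_j$ the mean of $\rho(\cdot|B_j)$. For large $j$,

$$
\int\log(h_j+\eta_j)\,d\rho\le\int_{B_j}\log h_j\,d\rho+\sqrt{\eta_j}\le\rho(B_j)\Lambda_Z^*(v_j)+\sqrt{\eta_j}.
$$

Now $v_j\to v$ within the affine hull of the support of $\rho$. For small $u$, the laws $(1+\langle u,z-v\rangle)\rho(dz)$ have finite entropy relative to $p$, and their means fill a neighborhood of $v$ in that hull. The convex function $\Lambda_Z^*$ is finite on this neighborhood, so its restriction to the hull is continuous at $v$. Thus $\Lambda_Z^*(v_j)\to G(\rho)$. □

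Next we randomize the drift slightly. Suppose $r\ge1$, and let $\bar z$ be the mean of $p$. Let $U$ be uniform on a ball about 0 in $\mathbf R^r$, so small that the laws
$$p_u(dz)=\big(1+\langle u,A(z-\bar z)\rangle\big)p(dz)$$
lie between $p/2$ and $3p/2$ for $u$ in the ball. By (S), the covariance of $AZ_1$ is nonsingular. Hence $V=\int Az\,p_U(dz)$ is an invertible affine image of $U$, and is uniform on an ellipsoid.

In the lattice case let $W$ be an independent uniform variable on $[0,1)^r$, and otherwise let $W=0$. If $r=0$, put $p_U=p$ and omit $V$ and $W$.

Fix a profile $\mu$ and $\delta\in(0,1)$. Given $U$, take the steps independent, with laws

$$
Z_k\sim(1-\delta)\mu_{n,k}+\delta p_U,\qquad \mu_{n,k}=n\int_{(k-1)/n}^{k/n}\mu_t\,dt. \tag{12}
$$

**LEMMA 4.** *Under (12), with $U$ averaged out, the law of $(AS_{\lceil nt\rceil-1}+W)/n$ converges in total variation to that of $(1-\delta)Ax^\mu(t)+\delta tV$, for each $t\in(0,1]$.*

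PROOF. We use the central limit theorem in total variation for i.i.d. vectors with finite variance. It holds when the summands have a nonzero absolutely continuous component; this is Prokhorov's theorem, for which see Bally and Caramellino (2016). In the lattice case of (S), it holds after $W$ is added to the sum. This follows from the lattice local limit theorem [Bhattacharya and Ranga Rao (1976), Section 22] and Scheffé's lemma. Each $p_u$ inherits (S).

Given $U$, let $Z'_1,Z'_2,\dots$ be i.i.d. with law $p_U$, and put
$$V_j=\frac1j\Big(\sum_{i\le j}AZ'_i+W\Big).$$
Apply the central limit theorem for each value of $U$, and then dominated convergence. The law of $V_j$ is thus within $o(1)$, in total variation, of the law with density

$$
\zeta_j(y)=\int\zeta(y-s/\sqrt j)\;\mathfrak n_{\,y-s/\sqrt j}(s)\,ds .
$$

Here $\zeta$ is the density of $V$, and $\mathfrak n_v$ is the centered normal density whose covariance is that of $AZ'_1$ given $V=v$. This covariance is nonsingular and continuous in $v$. Fatou's lemma gives $\liminf\zeta_j\ge\zeta$ almost everywhere, so $\int(\zeta-\zeta_j)^+\to0$. Hence $V_j\to V$ in total variation.

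Realize the mixtures in (12) by independent coins. Among the first $\lceil nt\rceil-1$ steps, let $N$ be the number drawn from $p_U$, and let $T$ be the sum of $AZ_k$ over the others. Then $AS_{\lceil nt\rceil-1}+W$ has the law of $T+\sum_{i\le N}AZ_i'+W$, where $(T,N)$ is independent of $(U,W,(Z_i'))$. In probability, $N/n\to\delta t$ and $T/n\to(1-\delta)Ax^\mu(t)$.

Conditioning on $(T,N)$, we may replace $(T+NV_N)/n$ by $(T+NV)/n$ at a total variation cost of $o(1)$. Translations and dilations act continuously on $L^1$, and the conclusion follows. □

PROOF OF THEOREM 3. Let $b=\max_{\mathscr Z}|z|$. All paths $X_n$ and $x^\mu$ lie in the compact set $\mathscr K$ of $b$-Lipschitz paths, and $\varphi$ is uniformly continuous on $[0,1]\times\mathscr K$. We identify laws of $X_n$ with laws of $(Z_1,\dots,Z_n)$.

*The upper bound.* Fix a scheme, a law $m$ carried by $E^\circ$, and $\eta\in(0,1)$. In the lattice case, redefine each rule away from the relevant coset so that it takes the same value at $AS_{k-1}$ and at $AS_{k-1}+W$. This affects neither the scheme nor (5). Using jointly measurable densities, put

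$$
w_{n,k}(s,y,z)=\log\big(1+h_{q_{n,k}(s,y)}(z)/\eta\big),\qquad c_\eta=\log(1+1/\eta).
$$

Each such function $w$ is nonnegative. By (8) it satisfies

$$
0\le\int w\,d\rho\le D(\rho\|p)+c_\eta . \tag{13}
$$

Write $w_k(z)$ for $w_{n,k}$ evaluated at the actual observation. On $E$ we have, $P_n$-almost surely,
$$-\log\frac{dP_n}{dQ_n}\le n\log\eta+\sum_kw_k(Z_k).$$

Draw $\mu$ from $m$, draw $U$ independently, and generate the steps by (12). Let $R_n$ be their law, and let $\mathrm E$ denote expectation in this experiment. Convexity of relative entropy gives $D(R_n\|P_n)\le n(\mathrm E_mH+\delta)$. Kolmogorov's inequality shows that, given $\mu$,

$$
\|X_n-x^\mu\|\le2b\delta+o(1)\quad\text{in probability}. \tag{14}
$$

Therefore $\liminf R_n(E)\ge m\{\operatorname{dist}(x^\mu,E^c)>2b\delta\}$, and this bound tends to 1 as $\delta\to0$.

Let $M_n=\int_E(dP_n/dQ_n)^{\nu-1}dP_n$ be the moment in (1). Apply (8) with $R_n(\cdot|E)$, and then use (9) and $w_k\ge0$. This gives

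$$
-\frac1n\log M_n\le\frac{\mathrm E_mH+\delta+n^{-1}\log2+(\nu-1)T_n}{R_n(E)}+(\nu-1)\log\eta, \tag{15}
$$

where $T_n=n^{-1}\sum_k\mathrm E\,w_k(Z_k)$. We claim that

$$
\limsup_{\delta\to0}\limsup_{n\to\infty}T_n\le\mathrm E_m\int_0^1G_\eta(\bar\mu_t)\,dt-\log\eta. \tag{16}
$$

Condition on $\mu$, $U$ and the past, and write $k=\lceil nt\rceil$. From (12), (13) and $p_U\le3p/2$,

$$
T_n\le\tfrac32\delta c_\eta+\int_0^1\mathrm E\int w_{n,k}\big(AS_{k-1}+W,\varphi(\tfrac{k-1}n,X_n),z\big)\,\mu_t(dz)\,dt. \tag{17}
$$

We make two replacements in (17). For each, we first fix $(\mu,t)$ with $t>0$ and $D(\mu_t\|p)<\infty$. By (13), the conditional errors are bounded by the integrable function $D(\mu_t\|p)+c_\eta$. Their upper limits may therefore be integrated, by Fatou's lemma.

First replace $\varphi(\frac{k-1}n,X_n)$ by $\varphi(t,x^\mu)$. Let $f=d\mu_t/dp$, and let $w,w'$ correspond to two laws $q,q'$. Young's inequality $wf\le\beta e^w+f\log(f/\beta)$ shows that, for all $\beta,C>0$,

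$$
\int(w-w')\,d\mu_t\le\frac C\eta\|h_q-h_{q'}\|_{L^1(p)}+\beta\Big(1+\frac1\eta\Big)+\int_{\{f>C\}}f\log(f/\beta)\,dp .
$$

Choosing $\beta$ small and then $C$ large, we see that $q\mapsto\int w\,d\mu_t$ is uniformly continuous in total variation. By (5) and (14), the error of this replacement vanishes when $n\to\infty$ and then $\delta\to0$.

Given $\mu$, the only randomness now left is in $AS_{k-1}+W$. Replace this variable by $n[(1-\delta)Ax^\mu(t)+\delta tV]$. By Lemma 4 and (13), the error tends to zero for each fixed $\delta$, however the rule varies with $n$ and $s$.

After both replacements, the function $w$ depends on $\mu$ only through $y_t(x^\mu)$, and $V$ is independent of $\mu$. We may therefore change $\mu_t$ to $\bar\mu_t$ without changing the expectation. Now (11) gives (16).

Combining (15) and (16), we obtain
$$I_\nu(E,\mathbf Q)\le\mathrm E_mH+(\nu-1)\,\mathrm E_m\int_0^1G_\eta(\bar\mu_t)\,dt.$$
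By Jensen's inequality, $\mathrm E_m\int D(\bar\mu_t\|p)\,dt\le\mathrm E_mH<\infty$. Lemma 3 and (11) thus allow us to let $\eta\to0$. Taking the infimum over $m$ proves $I_\nu(E,\mathbf Q)\le J_\nu(E^\circ)$.

*The lower bound.* The empirical profile $L_n(dt,dz)=dt\,\delta_{Z_{\lceil nt\rceil}}(dz)$ satisfies a large deviations principle on $\mathscr M$ with good rate function $H$. This is the sample path form of Sanov's theorem [Dembo and Zajic (1995)]. The map $\mu\mapsto x^\mu$ is continuous and sends $L_n$ to $X_n$. By the contraction principle, $\{\mu:x^\mu\in E\}$ is a continuity set with rate $I(E)$. Its closure is contained in $\{\mu:x^\mu\in\bar E\}$.

Let $f(t,y,z)$ be bounded and Lipschitz. For the class of twists, take $f=\langle\alpha(t,y),z\rangle$ with $\alpha$ bounded and Lipschitz. Put
$$\hat f(t,y,z)=f(t,y,z)-\log\int e^{f(t,y,z')}p(dz').$$
Draw $Z_k$ from $e^{\hat f(t,y_t(X_n),z)}p(dz)$, with $t=(k-1)/n$. This defines a scheme. By uniform continuity, it has on $\mathscr M$ the bounded continuous potential

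$$
F_f(\mu)=\int\hat f\big(t,y_t(x^\mu),z\big)\,\mu(dt,dz).
$$

The map $f\mapsto F_f$ is concave, by Hölder's inequality. Theorem 2(ii) therefore gives

$$
\sup_{\text{schemes}}I_\nu(E,\mathbf Q)\ge\inf_{m\text{ carried by }\bar E}\Big\{\mathrm E_mH+(\nu-1)\sup_f\mathrm E_mF_f\Big\}.
$$

It remains to check that $\sup_f\mathrm E_mF_f\ge\Gamma(m)$. Draw $t$ uniformly, $\mu$ independently from $m$, and $z$ from $\mu_t$. Let $\xi$ be the law of $(t,y_t(x^\mu),z)$, and $\xi_0$ the law of its first two components. Both have compact support. The conditional law of $z$ given those components is $\bar\mu_t$, and $\mathrm E_mF_f=\int\hat f\,d\xi$.

For the class of all laws, Jensen's inequality gives
$$\int\hat f\,d\xi\ge\int f\,d\xi-\log\int e^f\,d(\xi_0\otimes p).$$
By the Donsker–Varadhan formula, the supremum of the right side is $D(\xi\|\xi_0\otimes p)=\Gamma(m)$.

For the class of twists, let $\bar v(t,y)$ be the mean of $\bar\mu_t$. Then
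$$\int\hat f\,d\xi=\int\big[\langle\alpha,\bar v\rangle-\Lambda_Z(\alpha)\big]\,d\xi_0.$$
Take a dense sequence in $\mathbf R^d$ that begins with 0. At each $(t,y)$, let $\alpha$ be the best of its first $j$ terms. By monotone convergence, the integrals for these bounded Borel choices increase to $\int\Lambda_Z^*(\bar v)\,d\xi_0=\Gamma(m)$. The integrand is $2b$-Lipschitz in $\alpha$, and bounded Lipschitz functions are dense in $L^1(\xi_0)$. This completes the proof of (7).

*Superlevel sets.* The function $c\mapsto J_\nu(\{g\ge c\})$ is nondecreasing. For $E=\{g\ge c\}$ and $c'>c$ we have $\{g\ge c'\}\subset E^\circ\subset\bar E=E$. The two bounds thus agree wherever this function is right continuous, which is everywhere outside a countable set. □

PROOF OF COROLLARY 2. When $\varphi$ is constant, condition (5) is vacuous, so the rules for different $n$ can be chosen separately. For each $n$, choose a rule whose moment is within a factor 2 of the infimum. This scheme attains the supremum in (7), and (i) follows.

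Suppose that $\Gamma(m)\ge I(E)$ for all $m$ carried by $\bar E$. Since also $\mathrm E_mH\ge I(E)$, we get $J_j(\bar E)\ge jI(E)$ for each integer $j\ge2$. So there is a $j$-efficient scheme $\mathbf Q^j$ for each such $j$. Choose $j(n)\to\infty$ so slowly that $n^{-1}D_{j(n)}(\pi\|Q_n^{j(n)})\to0$. By monotonicity of $D_\nu$, the diagonal scheme is efficient for every $\nu$.

Conversely, efficiency for every $\nu$ and (7) give $\mathrm E_mH+(\nu-1)\Gamma(m)\ge\nu I(E)$ for all $m$ carried by $E^\circ$. Divide by $\nu$ and let $\nu\to\infty$. □

## 5. Discussion and conclusion

Condition (2) examines the cheapest ways of realizing the event, one at a time. The results above add two things to it. More expensive realizations must also be tested, with a tolerance of $\nu'$ times their excess cost. Realizations must also be tested jointly, since a constrained sampler may be unable to tell them apart. Proposition 1 shows that these effects can account for almost the whole exponent, even when the minimizer is unique.

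The hypotheses of Theorem 3 mark the limits of what we have proved. Condition (S) is used only for the smoothing in Lemma 4. If the steps take the values $-1$, $0$ and $\sqrt2$, the exact position reveals how many steps of each kind have occurred. We make no claim about measurable position feedback in that case. Equicontinuous feedback is still covered, by taking $r=0$ and placing the position in $\varphi$.

We have not treated unbounded steps, or feedback that is merely measurable in statistics such as the running maximum. When $J_\nu(\bar E)<J_\nu(E^\circ)$, Theorem 3 gives only bounds. Finally, all the results concern exponential rates, and they do not distinguish polynomial from bounded relative error.
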